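\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\vol}{vol}

\title{Wasserstein Dimension Estimation Using a Nearest-Neighbor Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional data are often modelled as samples from a manifold of much smaller dimension. Block, Jia, Polyanskiy and Rakhlin estimate that dimension from the decay of the Wasserstein distance between two independent samples, and they state a finite-sample guarantee. We give a short proof of the guarantee. Its main step moves mass along the tree that joins each sample point to its nearest predecessor, which replaces metric entropy, chaining and multiscale partitions. The proof needs no $T_2$ inequality and loses no logarithm. The sample-size thresholds as originally printed are insufficient, as we show by example. We prove the theorem with corrected thresholds, and deduce the printed form for all large sample sizes.
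\end{abstract}

\section{Introduction}

According to the manifold hypothesis, a data set recorded in $\rr^D$ often lies on a manifold $M$ whose dimension $d$ is far below $D$. Many methods that exploit this structure take $d$ as an input, so one wants to know how many samples are needed to find it.

Block, Jia, Polyanskiy and Rakhlin \cite{BJPR} approach the question through optimal transport. The Wasserstein distance $W_1(\nu,\nu')$ is the least value of $\ee\norm{X-X'}$ over couplings of $X\sim\nu$ and $X'\sim\nu'$. We write $W_1^M$ when the geodesic distance replaces the Euclidean one, and $W_1^G$ when the path distance in a neighborhood graph of the data does. For $d\ge3$, two independent empirical measures $P_m,P_m'$ on $m$ points are at distance of order $m^{-1/d}$. Comparing two sample sizes leads to the estimators
\begin{equation}\label{eq:estimators}
d_n=\frac{\log\alpha}{\log\bigl(W_1(P_n,P_n')/W_1(P_{\alpha n},P_{\alpha n}')\bigr)},\qquad
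\widetilde d_n=\frac{\log\alpha}{\log\bigl(W_1^G(P_n,P_n')/W_1^G(P_{\alpha n},P_{\alpha n}')\bigr)}.
\end{equation}
The main result of \cite{BJPR}, Theorem 22 there,\footnote{Statement numbers and quoted conditions refer to the arXiv text.} bounds their error at finite sample sizes. We prove it in the following form.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Let the data have density at least $w$ on a compact manifold $M$ of dimension $d\ge3$, reach $\tau$ and diameter $\Delta$. Let $s$ be a scale below which geodesic balls have nearly Euclidean volume; $s=\tau/4$ always qualifies. Suppose that $\alpha$ exceeds a constant and
\[
n=\Omega\left(\frac{\vol M}{s^d}\Bigl(\frac\Delta s\Bigr)^{\frac d{d-2}}\vee\log\frac1\rho\vee\Bigl(\frac{\Delta^2\log(1/\rho)}{(\vol M)^{2/d}}\Bigr)^{\frac d{d-2}}\right),\qquad
\alpha n=\widetilde\Omega\Bigl(\frac{\vol M}{\tau^d}\Bigr),
\]
where constants depend only on $d,w,\gamma$ and the tilde hides one logarithm. Then $d/(1+3\gamma)\le\widetilde d_n\le(1+3\gamma)d$ with probability at least $1-5\rho$. For $s=\tau/4$ this is also true of $d_n$.
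\end{theorem}

The difficulty lies in the upper bound on $W_1^M(P_m,P_m')$. The argument of \cite{BJPR} estimates the covering numbers of $M$, converts them into entropy bounds for Lipschitz functions, applies symmetrization and chaining, and obtains concentration from a $T_2$ inequality. We instead list the $2m$ points in random order and join each one to its nearest predecessor. By symmetry, the $k$th point carries a subtree of $2m/k$ points on average. The two samples cancel inside that subtree up to the square root of its size, and only the excess has to cross the $k$th edge. If that edge has length $\ell_k$, Cauchy--Schwarz gives
\[
\ee\,W_1^M(P_m,P_m')\le\sqrt{\frac2m}\,\sum_{k=2}^{2m}\sqrt{\frac{\ee\,\ell_k^2}{k}}.
\]
Since $\ell_k$ is of order $k^{-1/d}$, the right side is of order $m^{-1/d}$.

This paper contributes the following.
\begin{itemize}
\item We prove the guarantee for both estimators, with explicit constants. The outside inputs are standard facts about reach and volume, Kantorovich duality, and the Chernoff and bounded-differences inequalities. No result on the convergence of empirical measures is quoted. The $T_2$ hypothesis of \cite{BJPR} is dropped, and so is the requirement that $\alpha$ grow with $n$.
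\item We correct the thresholds. Read literally, \cite[Theorem 22]{BJPR} is false, even for the uniform measure on a flat torus (Proposition \ref{prop:examples}), so our conditions on $n$ and $\alpha$ cannot be the printed ones. We keep the estimators, the manifolds, the conclusion and the condition on $\alpha n$. The printed statement follows once $n$ is large (Corollary \ref{cor:printed}).
\end{itemize}

Section \ref{sec:prelim} sets out the geometry and the tree, and Section \ref{sec:dim} states the results. Appendices \ref{app:prelim}--\ref{app:metric} contain the whole proof. Appendix \ref{app:examples} contains the counterexamples, which the proof does not use.

\paragraph{Notation:} Throughout, $M\subset\rr^D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge3$. It has geodesic distance $d_M$, open geodesic balls $B_t(x)$, geodesic diameter $\Delta$ and normalized volume measure $\mu$. With $\omega_d$ the volume of the Euclidean unit ball, we put
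\[
R=(\vol M/\omega_d)^{1/d}.
\]
The data are independent draws from a law $\pp$ whose density with respect to $\mu$ is at least $w\in(0,1]$. Sample sizes, including $\alpha n$, are positive integers, and $0<\rho<1$. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

\subsection{Related Work}

\paragraph{Dimension Estimation} Nearest-neighbor distances underlie classical estimators such as that of \cite{LB}; here they enter only the analysis. The estimators \eqref{eq:estimators} are due to \cite{BJPR}, as is the plan of bounding each distance from both sides and comparing the graph metric with $d_M$. Genans and Wintenberger \cite{GW} analyze a related estimator based on quantization error. Their guarantee also has no $T_2$ hypothesis and has the exponent $d/(d-2)$ on the confidence term, but it takes the two-sided transport rate as an assumption.

\paragraph{Empirical Wasserstein Distances} The rate $m^{-1/d}$ and the volume argument for the lower bound go back to Dudley \cite{Dudley}. The usual upper bounds rest on chaining or on multiscale partitions \cite{BLG,WB,CNR}, or on smoothing and Fourier analysis \cite{BL}. Concentration by bounded differences is used in \cite{WB}, and we borrow it. The shortest route to the theorem that we can assemble from these works still needs covering numbers at all scales, a nested family of partitions, a coupling built level by level, and a choice of cutoff. The tree needs none of these.

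\paragraph{Nearest-Neighbor Trees} Our tree is the on-line nearest-neighbor graph \cite{Steele,PW}, and the partition into descendants of the early points is studied in \cite{Aldous}. The formula for transport cost on a tree is well known \cite{EM}. So is the law of the mass of a nearest-neighbor ball \cite{BD}. What we have not found in the literature is the use of this tree to bound a Wasserstein distance, as in Lemma \ref{lem:tree}.

\paragraph{Manifold Learning} Our comparison of graph and geodesic distances is the argument of \cite{BSLT} combined with the sampling argument of \cite{NSW}, as it is in \cite{BJPR}. We write it out in full and claim no novelty for it.

\section{Preliminaries}\label{sec:prelim}

\subsection{Geometry}

The \emph{reach} $\tau>0$ of $M$ is the largest number such that every point of $\rr^D$ at distance less than $\tau$ from $M$ has a unique nearest point in $M$. We write $\iota$ for the injectivity radius. Volumes enter through the following definition.

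\begin{definition}
A pair $(s,\Lambda)$ with $s>0$ and $\Lambda\ge1$ is \emph{admissible} if
\[
\Bigl(\frac t{\Lambda R}\Bigr)^d\le\mu(B_t(x))\le\Bigl(\frac{\Lambda t}R\Bigr)^d\qquad\text{for all }x\in M\text{ and }0<t\le s.
\]
\end{definition}

Thus $\Lambda=1$ means that balls of radius up to $s$ have exactly Euclidean volume. By compactness every $s$, and in particular $s=\iota$, is admissible with some finite $\Lambda$. We quote three published facts.

\begin{proposition}\label{prop:geometry}\leavevmode
\begin{enumerate}[(a)]
\item \cite[Proposition A.1]{Aamari} We have $\iota\ge\pi\tau$, and all sectional curvatures lie in $[-2/\tau^2,1/\tau^2]$.
\item (Bishop--G\"unther; see \cite[Chapter 3]{Gray}) Suppose that the sectional curvatures lie in $[-\kappa,\kappa]$, that $t\le\iota$, and that $u=t\sqrt\kappa\le1$. Then $\vol B_t(x)/(\omega_dt^d)$ lies between $(\sin u/u)^{d-1}$ and $(\sinh u/u)^{d-1}$.
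\item \cite[Lemma 3]{BLW} If $x,y\in M$ and $\norm{x-y}<2\tau$, then $d_M(x,y)\le2\tau\arcsin\bigl(\norm{x-y}/(2\tau)\bigr)$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:geometry}
The pair $(s,48/47)$ is admissible whenever $s\le\iota$ and $\kappa s^2\le1/8$, and in particular for $s=\tau/4$. Moreover,
\begin{equation}\label{eq:chord}
d_M(x,y)\le1.02\norm{x-y}\qquad\text{if }\norm{x-y}\le\tau/2.
\end{equation}
\end{corollary}
\begin{proof}
For $u^2\le1/8$, both $\sin u/u$ and $u/\sinh u$ are at least $1-u^2/6\ge47/48$. Also $4\arcsin(1/4)<1.02$.
\end{proof}

From now on we fix an admissible pair and set
\begin{equation}\label{eq:bp}
b=\Lambda Rw^{-1/d},\qquad p=(s/b)^d.
\end{equation}
Then $\pp(B_t(x))\ge(t/b)^d$ for $t\le s$, and every ball of radius $s$ has $\pp$-mass at least $p$.

\subsection{Nearest-Neighbor Trees and their Cost}

\begin{definition}
Let $Y_1,Y_2,\dots$ be independent draws from one law on a compact metric space. For $k\ge2$, the \emph{parent} $k^-$ of $k$ is the index $j<k$ for which $Y_j$ is closest to $Y_k$, with ties broken uniformly at random. The distance from $Y_k$ to $Y_{k^-}$ is denoted by $\ell_k$.
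\end{definition}

The first lemma is the main step, and it uses no geometry.

\begin{lemma}\label{lem:tree}
For any law on a compact metric space, the Wasserstein distance of that space satisfies
\[
\ee\,W_1(P_m,P_m')\le\sqrt{\frac2m}\,\sum_{k=2}^{2m}\sqrt{\frac{\ee\,\ell_k^2}k}.
\]
\end{lemma}

The second lemma bounds the edge lengths on $M$. Its last term accounts for edges longer than $s$, a scale at which $M$ may look like a curve.

\begin{lemma}\label{lem:edges}
For the law $\pp$ on $(M,d_M)$ and every $k\ge2$,
\[
\sqrt{\ee\,\ell_k^2}\le b\,k^{-1/d}+\Bigl(\Delta\wedge\frac{3s}{pk}\Bigr).
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:prelim}.

\section{Dimension Estimation}\label{sec:dim}

We first specify the graph in \eqref{eq:estimators}. As in the proof of \cite[Theorem 22]{BJPR}, it is built once, from all four samples.

\begin{definition}
The vertices of $G$ are the $2(\alpha+1)n$ data points. Two of them are joined by an edge of length $\norm{x-y}$ when $\norm{x-y}\le\tau/2$. The shortest-path distance in $G$ is $d_G$.
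\end{definition}

Let $\underline W_1$ be the Wasserstein distance for the truncated metric $d_M\wedge s$. A lower bound on it serves both estimators.

\begin{proposition}\label{prop:lower}
If $m\ge(R/s)^d$, then with probability at least $1-e^{-wm/216}$,
\[
\underline W_1(P_m,P_m')\ge\frac{2wR}{3\Lambda}\,m^{-1/d}.
\]
\end{proposition}

The matching upper bound comes from inserting Lemma \ref{lem:edges} into Lemma \ref{lem:tree}.

\begin{proposition}\label{prop:upper}
For every $m$, with probability at least $1-\rho$,
\[
W_1^M(P_m,P_m')\le9.6\,b\,m^{-1/d}+\sqrt{\frac{96s\Delta}{pm}}+\sqrt{\frac{\Delta^2\log(1/\rho)}m}.
\]
\end{proposition}

Each of the last two terms is at most $bm^{-1/d}$ once $m$ reaches
\begin{equation}\label{eq:n0}
n_0=\frac1w\Bigl(\frac{\Lambda R}s\Bigr)^d\Bigl(\frac{96\Delta}s\Bigr)^{\frac d{d-2}}\ \vee\ \Bigl(\frac{\Delta^2}{R^2}\log\frac1\rho\Bigr)^{\frac d{d-2}}.
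\end{equation}
The theorem also allows $n<n_0$, at the price of a larger $\alpha$.

\begin{theorem}\label{thm:main}
Let $\pp$ have density at least $w$ on $M$, where $d\ge3$. Let $(s,\Lambda)$ be admissible, let $\gamma>0$, and put
\[
K=\Bigl(20+5\,(n_0/n)^{\frac12-\frac1d}\Bigr)\Lambda^2w^{-1-\frac1d},\qquad
Q=\frac{d\vol M}{\omega_d}\Bigl(\frac{16\pi}\tau\Bigr)^d.
\]
Suppose that
\begin{align}
n&\ge\Bigl(\frac Rs\Bigr)^d\vee\frac{216}w\log\frac1\rho,\label{eq:c1}\\
\alpha&\ge K^{d+\frac d{3\gamma}},\label{eq:c2}\\
\alpha n&\ge\frac Q{2w}\log\frac Q\rho.\label{eq:c3}
\end{align}
Then, with probability at least $1-5\rho$,
\[
\frac d{1+3\gamma}\le\widetilde d_n\le(1+3\gamma)d.
\]
If $s\le\tau/2$, the same is true of $d_n$, and \eqref{eq:c3} is not needed for it.
\end{theorem}

The theorem and the two propositions are proved in Appendix \ref{app:main}. For $\gamma<1/(6d)$, rounding the estimate recovers $d$ exactly. Conditions \eqref{eq:c1} and \eqref{eq:c2} are intrinsic, so for $\widetilde d_n$ the reach constrains only the total sample size. This is the advantage of the graph metric emphasized in \cite{BJPR}.

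We now compare with the printed statement. It assumes a $T_2$ inequality, namely $W_2(\nu,\pp)^2\le2c_2\,\mathrm{KL}(\nu\|\pp)$ for all $\nu$. It claims the same conclusion, with probability $1-6\rho$, under \eqref{eq:c3} and
\begin{equation}\label{eq:printed}
n\ge\frac d{4w}\Bigl(\frac{8R}\iota\Bigr)^d\vee\Bigl(\frac{8c_2}{\Delta^2}\log\frac1\rho\Bigr)^{\beta},\qquad
\alpha\ge\log^{1/\gamma}\Bigl(\frac{n\Delta^d}{dR^d}\Bigr)\vee(48w)^{1/\gamma}\vee3^{d/\gamma},
\end{equation}
with $\tau$ in place of $\iota$ for $d_n$. The printed exponent is $\beta=2d/(d-5)$. Since this is negative or undefined for $d\le5$, we treat $\beta$ as a parameter.

The first term of \eqref{eq:c1} is below its printed counterpart if we take $s=\iota$ for $\widetilde d_n$ and $s=\tau/4$ for $d_n$. The second term replaces the $T_2$ hypothesis and the term in $c_2$; for small $n$ it need not follow from them. A term of this kind is unavoidable in our generality: if $\pp$ puts mass $1-w$ in a tiny ball, both small samples fall there with probability at least $(1-w)^{2n}$. When a $T_2$ inequality does hold, $4c_2$ may replace $\Delta^2$ in the second term of \eqref{eq:n0}; see Appendix \ref{app:main}.

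The substantial change is the threshold for $\alpha$. When $w=1$, $\Lambda\le48/47$ and $n\ge n_0$, we have $K<26.1$. Then \eqref{eq:c2} follows from $\alpha\ge27^d\,3^{d/\gamma}$, and from the printed $\alpha\ge3^{d/\gamma}$ alone if $\gamma\le1/300$. In general $K$ grows with $n_0/n$, with $1/w$ and with the volume distortion. The printed threshold misses all three effects, and each of them is real.

\begin{proposition}\label{prop:examples}
Fix $\rho=1/100$, $\gamma>0$ and $\beta\in\rr$. There are sequences of instances that satisfy the $T_2$ hypothesis, \eqref{eq:c3} and \eqref{eq:printed}, and along which the following hold in probability.
\begin{enumerate}[(a)]
\item For any $d\ge3$, on long flat tori with $w=\Lambda=1$, both estimators tend to $2$. Here one may take $n\ge n_0^{1-\varepsilon}$ for any fixed $\varepsilon>0$.
\item For any $d\ge4$, on a fixed flat torus with $\Lambda=1$, $n\ge n_0$ and $w\to0$, both estimators tend to $d-1$.
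\item For $d=3$, on hyperbolic manifolds with $w=1$ and $\Delta\asymp\iota$, we have $1/\widetilde d_n\le2/15+o(1)$.
\end{enumerate}
\end{proposition}

Each part contradicts the printed statement for small $\gamma$. Part (a) also shows that the exponent of $\Delta/s$ in \eqref{eq:n0} is attained. We do not claim that our powers of $w$ and $\Lambda$ are optimal. For a fixed manifold and measure, the printed conditions do suffice once $n$ is large.

\begin{corollary}\label{cor:printed}
Let $\beta>d/(d-2)$, as is the case for the printed exponent when $d\ge6$. There is an $n_1$, depending only on $M,w,c_2,\beta$ and $\gamma\vee1$, such that for $n\ge n_1$ the conditions \eqref{eq:c3} and \eqref{eq:printed} imply the conclusion of Theorem \ref{thm:main} for both estimators.
\end{corollary}
\begin{proof}
Take $(s,\Lambda)=(\tau/4,48/47)$. By \eqref{eq:printed}, $\log(1/\rho)\le\Delta^2n^{1/\beta}/(8c_2)=o(n^{1-2/d})$. So for large $n$ we have \eqref{eq:c1} and $n\ge n_0$, whence $K\le K_0=27w^{-1-1/d}$. For large $n$ we also have $\log(n\Delta^d/(dR^d))\ge K_0^{d\gamma+d/3}$, and then \eqref{eq:printed} implies \eqref{eq:c2}.
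\end{proof}

The last ingredient of Theorem \ref{thm:main} compares the two metrics. It is proved in Appendix \ref{app:metric}.

\begin{proposition}\label{prop:graph}
Under \eqref{eq:c3}, with probability at least $1-\rho$, all data points $x,y$ satisfy
\[
d_M(x,y)/1.02\le d_G(x,y)\le\tfrac43\,d_M(x,y).
\]
\end{proposition}

\begin{thebibliography}{99}\small
\bibitem{Aamari} E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo and L. Wasserman. Estimating the reach of a manifold. \emph{Electron. J. Stat.} 13, 2019.
\bibitem{Aldous} D. Aldous. Random partitions of the plane via Poissonian coloring and a self-similar process of coalescing planar partitions. \emph{Ann. Probab.} 46, 2018.
\bibitem{BSLT} M. Bernstein, V. de Silva, J. Langford and J. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, 2000.
\bibitem{BD} G. Biau and L. Devroye. \emph{Lectures on the Nearest Neighbor Method}. Springer, 2015.
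\bibitem{BJPR} A. Block, Z. Jia, Y. Polyanskiy and A. Rakhlin. Intrinsic dimension estimation using Wasserstein distances. arXiv:2106.04018; \emph{J. Mach. Learn. Res.} 23(313), 2022.
\bibitem{BG} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
\bibitem{BL} S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.} 31, 2021.
\bibitem{BLG} E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 2014.
\bibitem{BLW} J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3, 2019.
\bibitem{Brooks} R. Brooks. Some relations between spectral geometry and number theory. In \emph{Topology '90}, de Gruyter, 1992.
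\bibitem{CNR} S. Chewi, J. Niles-Weed and P. Rigollet. \emph{Statistical Optimal Transport}. arXiv:2407.18163, 2024.
\bibitem{Clozel} L. Clozel. D\'emonstration de la conjecture $\tau$. \emph{Invent. Math.} 151, 2003.
\bibitem{Dudley} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40, 1969.
\bibitem{EM} S. Evans and F. Matsen. The phylogenetic Kantorovich--Rubinstein metric for environmental sequence samples. \emph{J. R. Stat. Soc. B} 74, 2012.
\bibitem{Federer} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{GW} F. Genans and O. Wintenberger. Geometry-aware optimal transport: fast intrinsic dimension and Wasserstein distance estimation. arXiv:2602.04335, 2026.
\bibitem{Gray} A. Gray. \emph{Tubes}, second edition. Birkh\"auser, 2004.
\bibitem{KSV} M. Katz, M. Schaps and U. Vishne. Logarithmic growth of systole of arithmetic Riemann surfaces along congruence subgroups. \emph{J. Differential Geom.} 76, 2007.
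\bibitem{Ledoux} M. Ledoux. Concentration of measure and logarithmic Sobolev inequalities. In \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.
\bibitem{LB} E. Levina and P. Bickel. Maximum likelihood estimation of intrinsic dimension. \emph{NIPS}, 2004.
\bibitem{McD} C. McDiarmid. Concentration. In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, Springer, 1998.
\bibitem{NSW} P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39, 2008.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{PW} M. Penrose and A. Wade. Limit theory for the random on-line nearest-neighbor graph. \emph{Random Structures Algorithms} 32, 2008.
\bibitem{Steele} J. M. Steele. Cost of sequential connection for points in space. \emph{Oper. Res. Lett.} 8, 1989.
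\bibitem{Talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{WB} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25, 2019.
\end{thebibliography}

\appendix

\section{Proofs from Section \ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
Independently of $Y_1,\dots,Y_{2m}$ and their tree, choose signs $\xi_1,\dots,\xi_{2m}\in\{\pm1\}$ uniformly subject to $\sum_i\xi_i=0$. The points of each sign form two independent samples of size $m$, which we take as $P_m$ and $P_m'$. Let $T_k\subset\{k,\dots,2m\}$ consist of $k$ and its descendants, and let $S_k=\sum_{i\in T_k}\xi_i$. For a $1$-Lipschitz function $f$, telescoping each $f(Y_i)-f(Y_1)$ along the path to the root gives
\[
\sum_{i=1}^{2m}\xi_if(Y_i)=\sum_{k=2}^{2m}\bigl(f(Y_k)-f(Y_{k^-})\bigr)S_k\le\sum_{k=2}^{2m}\ell_k|S_k|.
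\]
By Kantorovich duality, $m\,W_1(P_m,P_m')$ is at most the last sum.

Distinct signs have correlation $-1/(2m-1)<0$, so $\ee S_k^2\le\ee|T_k|$. Now erase the edges from $2,\dots,k$ to their parents. This leaves $k$ trees, rooted at $1,\dots,k$, and the last of them is $T_k$. Each later point chooses its parent without regard to the order of its predecessors, so permuting $Y_1,\dots,Y_k$ only permutes these trees. They therefore have the same expected size, and $\ee|T_k|=2m/k$. By Cauchy--Schwarz, $\ee[\ell_k|S_k|]\le\sqrt{2m\,\ee\ell_k^2/k}$. Sum over $k$ and divide by $m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edges}]
Let $U=\pp(B_{\ell_k}(Y_k))$. Geodesic spheres have volume zero, so given $Y_k$, the map $t\mapsto\pp(B_t(Y_k))$ is the continuous distribution function of $d_M(Y_k,Y_j)$ for each $j<k$. Hence $U$ is the minimum of $k-1$ independent uniform variables on $[0,1]$, and $\ee U=1/k$ and $\ee U^2\le2/k^2$. We claim that
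\[
\ell_k\le b\,U^{1/d}+\bigl(\Delta\wedge2sU/p\bigr).
\]
By \eqref{eq:bp}, $\ell_k\wedge s\le bU^{1/d}$, which settles the case $\ell_k\le s$. If $\ell_k>s$, follow a shortest geodesic from $Y_k$ to $Y_{k^-}$ and mark the points at distances $0,2s,4s,\dots$ not exceeding $\ell_k-s$. They are the centers of at least $(\ell_k-s)/(2s)$ disjoint balls of radius $s$ inside $B_{\ell_k}(Y_k)$. Each has mass at least $p$, so $\ell_k-s\le2sU/p$. As $\ell_k\le\Delta$, the claim follows. Now take $L^2$ norms, using Jensen's inequality $\ee U^{2/d}\le k^{-2/d}$ and $2\sqrt2\le3$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two textbook inequalities \cite{McD}. By Chernoff's bound, the average of $m$ independent $[0,1]$-valued variables of mean at least $a$ falls below $(1-\delta)a$ with probability at most $e^{-\delta^2am/2}$. By the bounded-differences inequality, a function of $N$ independent variables, each able to change it by at most $c$, exceeds its mean by $t$ with probability at most $e^{-2t^2/(Nc^2)}$.

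\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let the samples be $(X_i)$ and $(X_j')$, and let $r=Rm^{-1/d}/\Lambda\le s$. Condition on the second sample and put $Z_i=1\wedge\min_jd_M(X_i,X_j')/r$. The mass at $X_i$ must travel to some $X_j'$, so $\underline W_1(P_m,P_m')\ge\frac rm\sum_iZ_i$. For $0<u\le1$, the balls $B_{ur}(X_j')$ have total $\mu$-mass at most $m(\Lambda ur/R)^d=u^d$, so $Z_i\ge u$ with probability at least $w(1-u^d)$. Thus the $Z_i$ are independent with mean at least $wd/(d+1)\ge3w/4$. Apply Chernoff's bound with $a=3w/4$ and $\delta=1/9$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Combine Lemmas \ref{lem:tree} and \ref{lem:edges}, and bound the sums of decreasing terms by integrals:
\begin{align*}
\ee\,W_1^M(P_m,P_m')
&\le\sqrt{\frac2m}\left(b\int_0^{2m}x^{-\frac12-\frac1d}\,dx+\int_0^\infty\Bigl(\Delta\wedge\frac{3s}{px}\Bigr)\frac{dx}{\sqrt x}\right)\\
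&=\frac{4d\,2^{-1/d}}{d-2}\,b\,m^{-1/d}+\sqrt{\frac{96s\Delta}{pm}}.
\end{align*}
The first coefficient is below $9.6$ for $d=3$ and below $8$ for $d\ge4$. Moving one of the $2m$ points changes $W_1^M(P_m,P_m')$ by at most $\Delta/m$. It therefore exceeds its mean by $t$ with probability at most $e^{-mt^2/\Delta^2}$.
\end{proof}

If $\pp$ satisfies a $T_2$ inequality for $d_M$, the last bound may be replaced by $e^{-mt^2/(4c_2)}$. Indeed, $W_1^M(P_m,P_m')$ is $\sqrt{2/m}$-Lipschitz for the $\ell_2$ product metric, and $T_2$ gives $L$-Lipschitz functions of independent draws the tail $e^{-t^2/(2c_2L^2)}$ \cite{Talagrand,BG}. This variant is not used below.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\theta=(n_0/n)^{1/2-1/d}$ and $m\in\{n,\alpha n\}$. Since $b=sp^{-1/d}\ge R$, the last two terms in Proposition \ref{prop:upper}, divided by $bm^{-1/d}$, are at most
\[
\sqrt{96\Delta/s}\;(pm)^{\frac1d-\frac12}\le\theta\qquad\text{and}\qquad\frac\Delta R\sqrt{\log(1/\rho)}\;m^{\frac1d-\frac12}\le\theta.
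\]
By \eqref{eq:c1} and \eqref{eq:c3}, with probability at least $1-5\rho$ the bounds of Propositions \ref{prop:lower} and \ref{prop:upper} hold for both values of $m$, together with that of Proposition \ref{prop:graph}. The metric $d_G$ then lies between $(d_M\wedge s)/1.02$ and $\frac43d_M$ on the data, so
\[
\frac1{1.02}\cdot\frac{2wR}{3\Lambda}\le m^{1/d}\,W_1^G(P_m,P_m')\le\frac43(9.6+2\theta)\,\Lambda Rw^{-1/d}.
\]
The ratio of the two ends is $2.04(9.6+2\theta)\Lambda^2w^{-1-1/d}\le K$. Hence $W_1^G(P_n,P_n')/W_1^G(P_{\alpha n},P_{\alpha n}')$ is within a factor $K$ of $\alpha^{1/d}$. Taking logarithms and using \eqref{eq:c2},
\[
\left|\frac d{\widetilde d_n}-1\right|\le\frac{d\log K}{\log\alpha}\le\frac{3\gamma}{1+3\gamma}.
\]
So $d/\widetilde d_n$ lies between $1/(1+3\gamma)$ and $1+3\gamma$, as required.

If $s\le\tau/2$, then by \eqref{eq:chord} the Euclidean metric always lies between $(d_M\wedge s)/1.02$ and $d_M$. The same lines therefore apply to $d_n$, without Proposition \ref{prop:graph}.
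\end{proof}

\section{Metric Estimation Proof}\label{app:metric}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
For the lower bound, apply \eqref{eq:chord} to each edge of a path.

For the upper bound, take a maximal family of disjoint geodesic balls of radius $\tau/48$. By Corollary \ref{cor:geometry} and $48^2/47<16\pi$, each has $\mu$-mass at least $1/Q$, so there are at most $Q$ of them. By \eqref{eq:c3}, the probability that one of them contains no data point is at most $Qe^{-2\alpha nw/Q}\le\rho$. Off that event, maximality puts every point of $M$ within $3\tau/48=\tau/16$ of a data point.

Let $x,y$ be data points with $L=d_M(x,y)>0$. Cut a shortest geodesic between them into $j=\lceil8L/(3\tau)\rceil$ equal arcs, and move each interior cut point to a data point within $\tau/16$. Consecutive points are now at most $3\tau/8+\tau/8=\tau/2$ apart. They form a path in $G$ of length at most $L+(j-1)\tau/8\le4L/3$.
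\end{proof}

\section{Counterexamples to the Printed Thresholds}\label{app:examples}

We prove Proposition \ref{prop:examples}. Write $W(m)=W_1^M(P_m,P_m')$, and read orders of magnitude of random quantities in probability. In each example \eqref{eq:c3} holds even with $1/(\alpha n)$ in place of $\rho$, so $W_1^G\asymp W_1^M$ by Proposition \ref{prop:graph}. Let $C_L\subset\rr^2$ be the circle of radius $L$. On a product of circles the Euclidean and geodesic metrics agree up to a factor $\pi/2$. It is therefore enough to estimate $W(n)$ and $W(\alpha n)$. We also use that an $L$-Lipschitz image of a standard Gaussian satisfies $T_2$ with $c_2=L^2$, a consequence of \cite{Talagrand}.

\begin{proof}[Proof of (a)]
Let $M=C_L\times C_1^{d-1}$ and $\pp=\mu$, with $L\to\infty$. Then $\tau=1$, $\iota=\pi$ and $\vol M\asymp\Delta\asymp L$. The pair $(s,\Lambda)=(1,1)$ is admissible, and $n_0\asymp L^{1+d/(d-2)}$. Applying the Gaussian distribution function in each coordinate shows that we may take $c_2\asymp\Delta^2$. Fix $1<q<q'<1+d/(d-2)$ and put $n=\lceil L^q\rceil$ and $\alpha=\lceil L^{q'-q}\rceil$. Conditions \eqref{eq:c3} and \eqref{eq:printed} hold for large $L$.

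Let $m\in\{n,\alpha n\}$. The first Euclidean coordinate is $1$-Lipschitz and has the law of $L\cos\phi$ with $\phi$ uniform, so the central limit theorem gives $W(m)\gtrsim L/\sqrt m$. Proposition \ref{prop:upper} gives $W(m)\lesssim(L/m)^{1/d}+L/\sqrt m$, and the second term dominates by the choice of $q'$. Thus $W(n)/W(\alpha n)\asymp\alpha^{1/2}$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $M=C_1^d$, $(s,\Lambda)=(1,1)$ and $w\to0$. Under $\pp$ the angles are independent and the first $d-1$ are uniform. The last is uniform on $[-\pi,\pi]$ with probability $w$, and uniform on $[-w,w]$ otherwise. Consider the increasing map that sends a standard Gaussian to the last angle. Its derivative is the ratio of the two densities. Over $[-w,w]$ this ratio is $O(1)$. Elsewhere the Gaussian tail is at most $w$, so the Gaussian density is $O(w\sqrt{\log(1/w)})$, while the target density is $w/(2\pi)$. We may therefore take $c_2\asymp\log(1/w)$. With $n=\lceil w^{-3/2}\rceil$ and $\alpha=\lceil w^{-1/2}\rceil$, conditions \eqref{eq:c3} and \eqref{eq:printed} hold for small $w$, and $n\ge n_0\asymp1/w$.

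Let $m\in\{n,\alpha n\}$. Setting the last angle of every point to zero changes $W(m)$ by $O(w)$ in mean. The resulting samples are uniform on $C_1^{d-1}$, so by Propositions \ref{prop:lower} and \ref{prop:upper} their distance is of order $m^{-1/(d-1)}\gtrsim w^{2/3}$. Thus $W(n)/W(\alpha n)\asymp\alpha^{1/(d-1)}$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $M$ run through principal congruence covers of a closed arithmetic hyperbolic $3$-manifold $(M_0,g_0)$, with $V=\vol M\to\infty$, and let $\pp=\mu$. These covers have $\iota\gtrsim\log V$ \cite{KSV}, spectral gap $\lambda_1\gtrsim1$ \cite{Clozel}, and consequently $\Delta\lesssim\log V$ \cite{Brooks}. With $\lambda_1$ and the Ricci curvature bounded below, the log-Sobolev constant is $O(\Delta^2)$ \cite[Section 7]{Ledoux}, so we may take $c_2\asymp\Delta^2$ \cite{OV}.

We first embed the covers isometrically with $\tau\asymp1$. Let $\delta$ be a tenth of the injectivity radius of $M_0$. Choose finitely many smooth functions $\psi_i$ on $M_0$, supported in balls of diameter less than $\delta$, with $\sum_i\psi_i^2=\varepsilon^2$. For a small constant $\varepsilon$, the form $g_0-\sum_i(\mathrm d\psi_i)^2$ is a Riemannian metric, and Nash's theorem gives an isometric embedding $F$ of it. As coordinates on $M$ use the lift of $F$ and the lifts of each $\psi_i$ to the individual sheets over its ball, extended by zero. The image of any ball of radius $\delta$ is then congruent to a piece of the fixed isometric embedding $(F,(\psi_i))$ of $M_0$. Points at geodesic distance at least $\delta$ share no sheet, so their images are at least $\varepsilon$ apart. Federer's formula $\tau=\inf_{x\ne y}\norm{y-x}^2/(2\operatorname{dist}(y-x,T_xM))$ \cite[Theorem 4.18]{Federer} now gives $\tau\gtrsim1$, and Proposition \ref{prop:geometry}(a) gives $\tau\le\sqrt2$.

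Put $n=\lceil V\iota^{-3}\log\iota\rceil$ and $\alpha=\lceil\iota^5\rceil$. Conditions \eqref{eq:c3} and \eqref{eq:printed} hold for large $V$. Proposition \ref{prop:lower} with $s=\tau/4$ gives $W(\alpha n)\gtrsim(\iota^2\log\iota)^{-1/3}$. To bound $W(n)$, spread each point uniformly over the ball of radius $t=2\log\iota$ around it, which has volume $v\asymp\iota^4$. The two resulting densities $h,h'$ with respect to $\mu$ satisfy $\ee\norm{h-h'}_{L^2(\mu)}^2\le2V/(nv)=o(1)$. By the Poincar\'e inequality, every $1$-Lipschitz $f$ has $\int f\,(h-h')\,d\mu\le\lambda_1^{-1/2}\norm{h-h'}_{L^2(\mu)}$. Hence $W(n)\le2t+o(1)$, and $W(n)/W(\alpha n)\le\iota^{2/3+o(1)}=\alpha^{2/15+o(1)}$.
\end{proof}

\end{document}
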